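\documentclass[reqno]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\newcommand{\BC}{{\mathbb C}}
\newcommand{\BR}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\PRO}{\mathcal{PRO}}
\newcommand{\PR}{\mathcal{PR}}
\newcommand{\SP}{\mathcal{SP}}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\La}{\Lambda}
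\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\kr}{Ker}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\sbm}[1]{\left[\begin{smallmatrix} #1\end{smallmatrix}\right]}
\newcommand{\ands}{\quad\mbox{and}\quad}

\begin{document}

\title[Generators for positive real odd matrix functions]{Generators of the convex invertible cone of positive real odd rational matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every scalar positive real odd rational function is obtained from the function $z$ by positive scaling, addition and inversion. In this paper we determine how many functions are needed to generate the $m\times m$ positive real odd functions by the same three operations. Finitely many suffice if and only if $m$ is odd: for odd $m\geq 3$ the minimal number is $\binom m2+2$, while for even $m$ every generating set has the cardinality of the continuum. For $m\geq3$ we characterize all generating sets, and we prove the corresponding results for positive real functions. Along the way we identify the impedances of all series-parallel connections of elementary $m$-ports. If the generators only have to produce a dense subcone, then two explicit functions suffice for every $m\geq 3$, but no finite set suffices for $m=2$.
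\end{abstract}

\maketitle

\section{Introduction}

Two classical results of network theory can be read as statements about generators. The reactance theorem of Foster \cite{F24} shows that every scalar positive real odd rational function can be built from the function $z$ by positive scaling, addition and inversion. The theorem of Bott and Duffin \cite{BD49} shows that from $1$ and $z$ one obtains in this way every scalar positive real rational function. This point of view was developed by Cohen and Lewkowicz \cite{CL07}, who call a convex cone that contains the inverses of its invertible elements a \emph{convex invertible cone}, or \emph{cic}. In this paper all cones contain $0$, and $\cC(\cG)$ denotes the smallest cic containing a set $\cG$.

For multi-port systems the functions are matrix-valued. Let $\BC_+$ be the open right half plane and $m\geq 1$. We write $\PR_m$ for the set of $m\times m$ rational matrix functions $F$ with real coefficients and without poles in $\BC_+$ such that
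\[
\re F(z):=\tfrac12\big(F(z)+F(z)^*\big)\geq 0,\quad z\in\BC_+,
\]
and $\PRO_m$ for the set of $F\in\PR_m$ that are odd, or lossless, that is, $F(-z)^T=-F(z)$. Both sets are cics, where $F$ is called invertible when $\det F(z)\not\equiv0$. In this notation the two scalar results read
\begin{equation}\label{Scalar}
\PRO_1=\cC(\{z\})\ands \PR_1=\cC(\{1,z\});
\end{equation}
see \cite{CL07} and \cite[Proposition 5.1]{L19}.

The cic $\PRO_m$ was studied by ter Horst and Naud\'e \cite{tHN20}, who gave matrix versions of several scalar results: the exact Foster form, realization formulas for the inverse, and a partial interlacing of poles and zeros. Here we ask for the matrix version of \eqref{Scalar}. Is the cic $\PRO_m$ finitely generated, and if so, by how many functions?

The closest earlier results that we know of allow a fourth operation, the congruence $F\mapsto TFT^T$ with an arbitrary constant matrix $T$, which corresponds to an ideal transformer and may change the size of $F$. This is the setting of classical multi-port synthesis \cite{B49,O50,N66,AV73}, of Duffin's note \cite{D55} on generating network matrices by elementary operations, and of the characterization of positive real functions as a maximal matrix-convex cic by Lewkowicz \cite{L19}. With congruences one can pass freely between scalar and matrix functions. In a cic the size is fixed, and only full $m\times m$ functions can be inverted. We have not found the question of generators for this structure in the literature.

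The answer depends on the parity of $m$. In Theorem \ref{T:Number} we show that the smallest cardinality of a set $\cG$ with $\cC(\cG)=\PRO_m$ is
\[
1\ \mbox{ if $m=1$},\qquad \binom m2+2\ \mbox{ if $m\geq3$ is odd},\qquad 2^{\aleph_0}\ \mbox{ if $m$ is even}.
\]
For $\PR_m$ the finite values increase by one. In fact, for $m\geq 3$ Theorem \ref{T:Gen} describes all generating sets of both cones. The proof uses Theorem \ref{T:SP}, which determines the functions that can be obtained from elementary $m$-ports by series and parallel connections. For odd $m$ all positive real functions occur. For even $m$ there is one explicit family of exceptions.

In the final section we only require that $\cC(\cG)$ be dense in $\PRO_m$ with respect to locally uniform convergence on $\BC_+$. Parity then plays no role, and the number of generators no longer grows with $m$, but the two-port case becomes exceptional. By Theorem \ref{T:Dense}, the smallest cardinality of such a set $\cG\subset\PRO_m$ is
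\[
1\ \mbox{ if $m=1$},\qquad \aleph_0\ \mbox{ if $m=2$},\qquad 2\ \mbox{ if $m\geq 3$}.
\]
For $m\geq3$ we also give a rank test, Theorem \ref{T:Pick}, which decides whether a finite set generates a dense subcone together with the constant skew-symmetric matrices.

\section{Preliminaries about positive real functions}\label{S:Pre}

We write $\cS_m$ for the space of real skew-symmetric $m\times m$ matrices, viewed as constant functions. It is spanned by the matrices $E_{jk}=e_je_k^T-e_ke_j^T$, where $e_1,\ldots,e_m$ is the standard basis of $\BR^m$. The kernels of the matrices in $\cS_m$ are precisely the subspaces of even codimension. We set $J=\sbm{0&1\\-1&0}$ and $F^\sim(z)=F(-z)^T$. For $F\in\PR_m$ define
\[
\cN(F)=\kr \re F(1)\subset\BR^m,\qquad r(F)=\rank\re F(1),\qquad \rho(F)=\rank (F+F^\sim),
\]
where the last rank is taken over the field $\BR(z)$. Thus $F\in\PRO_m$ if and only if $\rho(F)=0$. None of $\cN(F)$, $r(F)$ and $\rho(F)$ changes when an element of $\cS_m$ is added to $F$.

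Besides \eqref{Scalar}, we use the following standard facts, cf.\ \cite{N66,AV73}. Every $F\in\PR_m$ can be written as
\begin{equation}\label{Split}
F(z)=zM+L(z)+F_s(z),
\end{equation}
where $M\geq0$, the function $L\in\PRO_m$ is proper, that is, finite at $\infty$, and $F_s\in\PR_m$ is proper with all its poles in the open left half plane. The McMillan degree satisfies $\deg F=\rank M+\deg(L+F_s)$, and it is unchanged by inversion and by addition of a constant. Finally, by the spectral factorization theorem \cite{Y61},
\begin{equation}\label{Spec}
F+F^\sim=F_s+F_s^\sim=\sum_{j=1}^{\rho(F)}w_jw_j^\sim,
\end{equation}
where the $w_j$ are real rational column vectors without poles on $i\BR\cup\{\infty\}$ that are linearly independent over $\BR(z)$.

The first two parts of the next lemma are known, cf.\ \cite{BR14}. We include the short proof.

\begin{lemma}\label{L:Basic}
Let $F,G\in\PR_m$ and $R=\frac12(F(1)-F(1)^T)$.
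\begin{itemize}
\item[(i)] We have $\kr\re F(t)=\cN(F)$ for all $t>0$, and $F(z)x=Rx=-F(z)^Tx$ for $x\in\cN(F)$. In particular, $r(F)=0$ if and only if $F\in\cS_m$, and $r(F)=1$ if and only if $F=R+fvv^T$ with $v\in\BR^m$ a unit vector and $0\neq f\in\PR_1$. In the latter case $f=\tr F$.
\item[(ii)] We have $\cN(F+G)=\cN(F)\cap\cN(G)$. If $F$ is invertible, then $r(F^{-1})=r(F)$ and $\rho(F^{-1})=\rho(F)$.
\item[(iii)] If $r(F)\geq1$, then $F+X$ is invertible for some $X\in\cS_m$. If $r(F)\geq 2$ and $x\in\BR^m\setminus\cN(F)$, then $X$ can be chosen with $Xx=0$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
For $x\in\BR^m$ the function $x^T\re F(z)x$ is nonnegative and harmonic on $\BC_+$. If it vanishes at one point, then it vanishes identically, and $F(z)x=-F(z)^*x$ on $\BC_+$. The left hand side is analytic and the right hand side is conjugate analytic, so both are equal to the constant $F(1)x=Rx$. This gives (i).

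The first claim in (ii) holds because the real parts are positive semidefinite. If $F$ is invertible, then so is $F(z)$ for each $z\in\BC_+$, since $F^{-1}\in\PR_m$. The remaining claims in (ii) now follow from
\begin{equation}\label{InvRe}
F^{-1}+F^{-T}=F^{-1}(F+F^T)F^{-T}
\end{equation}
and the same identity with $F^\sim$ in place of $F^T$.

For (iii), choose a subspace $\cU\subset\BR^m$ of even codimension with $\cU\cap\cN(F)=\{0\}$. In the first case we can take $\dim\cU\in\{0,1\}$. In the second case we can take $\dim\cU\in\{1,2\}$ with $x\in\cU$. Let $Y\in\cS_m$ have kernel $\cU$. The compression of $F(1)$ to $\cU$ has positive definite real part, hence is invertible. Taking the Schur complement with respect to this block shows that $F(1)+tY$ is invertible for large $t$. Set $X=tY$.
\end{proof}

The parity of $m$ enters through the following observation.

\begin{lemma}\label{L:Parity}
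Let $F\in\PR_m$ be invertible with $r(F)=1$. Then there is a constant $c>0$ so that
\[
\tr F^{-1}=c\,\tr F\ \mbox{ if $m$ is even},\qquad \tr F^{-1}=\frac{c}{\tr F}\ \mbox{ if $m$ is odd}.
\]
\end{lemma}

\begin{proof}[\bf Proof]
Write $F=R+fvv^T$ as in Lemma \ref{L:Basic}. By \eqref{InvRe},
\[
\tr F^{-1}=f\cdot(F^{-1}v)^T(F^{-1}v).
\]
Since $F$ is invertible, $\kr R\cap v^\perp=\{0\}$, so that $\dim\kr R\leq 1$. If $m$ is even, then $R$ is invertible. The vector $u=R^{-1}v$ satisfies $v^Tu=0$, hence $F^{-1}v=u$. If $m$ is odd, then $\kr R$ is spanned by a vector $u$ with $v^Tu=1$, hence $F^{-1}v=u/f$. In both cases the claim holds with $c=u^Tu$.
\end{proof}

With a set $\cG\subset\PR_m$ we associate the sets
\begin{equation}\label{G0G1}
\cG_0=\cG\cap\cS_m\ands \cG_1=\{\tr F\colon F\in\cG,\ r(F)=1\}\subset\PR_1.
\end{equation}
Furthermore, we let $\cA(\cG)$ be the cic generated by $\cG_1$ if $m$ is odd, and the convex cone generated by $\cG_1$ if $m$ is even.

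\begin{proposition}\label{P:Obstr}
Let $\cG\subset\PR_m$ and $F\in\cC(\cG)$. If $r(F)=0$, then $F\in\cC(\cG_0)$. If $r(F)\leq 1$, then $\tr F\in\cA(\cG)$.
\end{proposition}

\begin{proof}[\bf Proof]
The set of $F\in\PR_m$ for which both implications hold contains $\cG$ and is closed under nonnegative scaling. It is closed under addition because $r(F+G)\geq\max\{r(F),r(G)\}$, and under inversion by Lemma \ref{L:Basic}(ii) and Lemma \ref{L:Parity}. Hence it contains $\cC(\cG)$.
\end{proof}

\section{Series-parallel representations}\label{S:SP}

In this section and the next we treat the lossless case and the general case together. Thus $\cP_m$ stands for either $\PRO_m$ or $\PR_m$, and $\cP_1$ for the corresponding scalar class. Let $\SP_m\subset\cP_m$ be the cic generated by $\cS_m$ and the functions
\[
zvv^T,\quad z^{-1}vv^T\quad\mbox{and, if $\cP_m=\PR_m$, also}\quad vv^T\qquad (v\in\BR^m).
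\]
These generators are the impedances of gyrator networks and of single inductors, capacitors and resistors coupled to the ports with turns ratios $v$. Addition of impedances is series connection of $m$-ports, and addition of their inverses is parallel connection. The main result of this section is a version of \eqref{Scalar} in which the number of ports is the same at every stage of the construction.

\begin{theorem}\label{T:SP}
If $m$ is odd, then $\SP_m=\cP_m$. If $m$ is even, then a function $F\in\cP_m$ is in $\SP_m$ if and only if either $r(F)\neq1$, or $r(F)=1$ and
\begin{equation}\label{Elem}
\tr F(z)=az+b+c/z\quad\mbox{for some $a,b,c\geq0$}.
\end{equation}
\end{theorem}

\begin{remark}
Two devices in the proof come from classical synthesis. Alternating inversion with the removal of a pole at $\infty$ is the method of Cauer, cf.\ \cite{N66}, and the splitting into summands with $\rho=1$ goes back to Bayard \cite{B49} and Oono \cite{O50}; see also \cite{D55}. The additional difficulty here is that singular remainders cannot be replaced by smaller matrices. Moreover, for even $m$ the construction has to avoid all functions with $r=1$ other than those satisfying \eqref{Elem}.
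\end{remark}

We start with the functions at which the reduction will end.

\begin{lemma}\label{L:Base}
\textup{(i)} Let $m$ be odd, $v\in\BR^m$ a unit vector and $\cK$ a cic with $\cS_m\subset\cK\subset\PR_m$. Then $\{f\in\PR_1\colon fvv^T\in\cK\}$ is a cic. In particular, $fvv^T\in\SP_m$ for all $f\in\cP_1$.

\textup{(ii)} Let $m\geq 2$ and let $v,w\in\BR^m$ be linearly independent. Then $fww^T+zvv^T\in\SP_m$ for all $f\in\cP_1$.
\end{lemma}

\begin{proof}[\bf Proof]
The set in (i) is a convex cone. Since $m$ is odd, there is a $Y\in\cS_m$ with $Yv=0$ and $Y^2=vv^T-I$. For $f\neq0$ we have $f^{-1}vv^T=Y+(fvv^T+Y)^{-1}$, so the set is closed under inversion. The last claim of (i) follows from \eqref{Scalar}.

For odd $m$, part (ii) follows from (i). Let $m$ be even, and let $\cB$ be the set of $f\in\cP_1$ such that $fww^T+z^{\pm1}vv^T\in\SP_m$ for both signs and all linearly independent $v,w$. Since $v$ and $w$ may be rescaled, $\cB$ is a convex cone. It contains $z$, and it contains $1$ if $\cP_1=\PR_1$. Let $0\neq f\in\cB$ and let $v,w$ be linearly independent. Choose an invertible $T\in\BR^{m\times m}$ whose first two columns are $w$ and $v$, and an invertible $Y\in\cS_{m-2}$, which is absent if $m=2$. Then
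\[
T^{-T}\diag(f,z^{\mp1},Y)\,T^{-1}\in\SP_m,
\]
because $f\in\cB$ and the contribution of $Y$ lies in $\cS_m$. The inverse of this function is $T\diag(f^{-1},z^{\pm1},Y^{-1})T^T$, which differs from $f^{-1}ww^T+z^{\pm1}vv^T$ by an element of $\cS_m$. Hence $f^{-1}\in\cB$. Thus $\cB$ is a cic, and $\cB=\cP_1$ by \eqref{Scalar}.
\end{proof}

\begin{lemma}\label{L:Cauer}
Let $F\in\cP_m$ with $r(F)\geq2$ and $\rho(F)\leq1$. Then $F\in\SP_m$.
\end{lemma}

\begin{proof}[\bf Proof]
We use induction on the McMillan degree, and assume that the claim holds for all functions of degree less than $\deg F$.

First suppose that $F$ is not proper, so that $M\neq0$ in \eqref{Split}. Choose $v\in\BR^m$ such that $M-vv^T$ is positive semidefinite of rank $\rank M-1$, and set $G=F-zvv^T$. Then $G\in\cP_m$, $\rho(G)=\rho(F)$ and $\deg G=\deg F-1$. Since $\cN(F)=\cN(G)\cap v^\perp$, we have $r(G)\geq1$. If $r(G)\geq2$, then $G\in\SP_m$ by the induction hypothesis, and hence $F\in\SP_m$. If $r(G)=1$, then
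\[
F=R+fww^T+zvv^T\quad\mbox{with $R\in\cS_m$, $f\in\cP_1$, $w\in\BR^m$}.
\]
The vectors $v$ and $w$ are linearly independent because $r(F)\geq2$. Hence $F\in\SP_m$ by Lemma \ref{L:Base}(ii).

Now suppose that $F$ is proper. After subtracting an element of $\cS_m$ we may assume that $D=F(\infty)$ is symmetric. Then $2D=(F+F^\sim)(\infty)$ has rank at most one, so $\dim\kr D\geq m-1>\dim\cN(F)$. Take $x\in\kr D\setminus\cN(F)$. By Lemma \ref{L:Basic}(iii) there is an $X\in\cS_m$ with $Xx=0$ such that $H=F+X$ is invertible. Since $H(\infty)x=0$, the function $H^{-1}\in\cP_m$ is not proper. It has the same degree as $F$, and the same values of $r$ and $\rho$. By the previous paragraph $H^{-1}\in\SP_m$, and therefore $F=H-X\in\SP_m$.
\end{proof}

The next lemma is not needed in the lossless case.

\begin{lemma}\label{L:Sum}
Every $F\in\PR_m$ with $\rho(F)\geq2$ is a finite sum of functions $G\in\PR_m$ with $\rho(G)=1$ and $r(G)\geq2$.
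\end{lemma}

\begin{proof}[\bf Proof]
Set $\rho=\rho(F)$ and let $w_1,\ldots,w_\rho$ be as in \eqref{Spec}. Fix $j<k$. Choose $a>0$ such that $w_j(a)$ and $w_k(a)$ are defined and linearly independent. Then choose $b>a$, not a pole of $w_j$ or $w_k$, so close to $a$ that $w_j(a)$ and $w_k(b)$ are linearly independent. Define
\[
\beta(z)=\frac{(z-a)(z+b)}{(z+a)(z-b)}\ands w_{jk}^\pm=\frac{w_j\pm\beta w_k}{\sqrt{2(\rho-1)}}.
\]
Since $\beta\beta^\sim=1$, we have $F+F^\sim=\sum_w ww^\sim$, where $w$ runs through the vectors $w_{jk}^\pm$ with $j<k$. If $x\in\BR^m$ and $x^Tw_{jk}^\pm\equiv0$, then evaluating at $a$ and taking the residue at $b$ shows that $x$ is orthogonal to $w_j(a)$ and $w_k(b)$. Hence, for each $w$, the space $\{x\in\BR^m\colon x^Tw\equiv0\}$ has codimension at least two.

The function $ww^\sim$ has no poles on $i\BR\cup\{\infty\}$. Let $G_w$ be the sum of $\frac12(ww^\sim)(\infty)$ and the principal parts of $ww^\sim$ at its poles in the left half plane. Then $G_w$ is real and $G_w+G_w^\sim=ww^\sim$. Thus $\re G_w\geq0$ on $i\BR$, and $G_w\in\PR_m$ by the minimum principle. Clearly $\rho(G_w)=1$. For $x\in\cN(G_w)$, Lemma \ref{L:Basic}(i) gives $ww^\sim x=0$, so that $x^Tw\equiv0$. Therefore $r(G_w)\geq2$.

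With $F_s$ as in \eqref{Split}, the function $F_s-\sum_wG_w$ is odd and has no poles in the closed right half plane or at $\infty$. Hence it has no poles at all, and it equals a constant $R\in\cS_m$. It remains to add $zM+L+R\in\PRO_m$ to one of the functions $G_w$, which does not change $\rho$ and does not decrease $r$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:SP}]
Let $F\in\cP_m$. If $r(F)=0$, then $F\in\cS_m\subset\SP_m$. If $r(F)\geq2$, then $F\in\SP_m$ by Lemmas \ref{L:Cauer} and \ref{L:Sum}. Let $r(F)=1$. For odd $m$ we have $F\in\SP_m$ by Lemma \ref{L:Base}(i). For even $m$, condition \eqref{Elem} is necessary by Proposition \ref{P:Obstr}. It is sufficient because $F=R+(\tr F)vv^T$ is then a sum of generators of $\SP_m$; note that $b=0$ if $F$ is odd.
\end{proof}

\section{Generating sets}\label{S:Gen}

In this section we describe the generating sets of $\cP_m$ and compute their minimal size. Recall the sets $\cG_0$, $\cG_1$ and $\cA(\cG)$ defined in and below \eqref{G0G1}.

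\begin{theorem}\label{T:Gen}
Let $m\geq3$ and $\cG\subset\cP_m$. Then $\cC(\cG)=\cP_m$ if and only if
\begin{equation}\label{GenCon}
\cC(\cG_0)=\cS_m\ands\cA(\cG)=\cP_1.
\end{equation}
The conditions \eqref{GenCon} are also necessary for $m=1,2$.
\end{theorem}

\begin{proof}[\bf Proof of necessity part of Theorem \ref{T:Gen}]
Apply Proposition \ref{P:Obstr} to the elements of $\cS_m$ and to the functions $fe_1e_1^T$ with $f\in\cP_1$.
\end{proof}

For the converse we show that congruences can be carried out inside a cic. The identity below is a commutator relation in the split orthogonal group, written in linear fractional form. It is related to Tellegen's observation \cite{T48} that a cascade of two gyrators acts as an ideal transformer.

\begin{lemma}\label{L:Congr}
Let $m\geq3$ and let $\cK$ be a cic with $\cS_m\subset\cK\subset\PR_m$. Then $TFT^T\in\cK$ for all $F\in\cK$ and all $T\in\BR^{m\times m}$ with $\det T>0$.
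\end{lemma}

\begin{proof}[\bf Proof]
Every such $T$ is a positive multiple of a product of matrices $I+te_je_l^T$ with $j\neq l$ and $t\neq0$, so we may assume that $T=I+te_je_l^T$. The claim is clear for $F\in\cS_m$. Hence, by Lemma \ref{L:Basic}(iii), we may also assume that $F$ is invertible. Choose $k\notin\{j,l\}$, and for real $\alpha\neq0$ set $R=\alpha E_{jk}$ and $S=t\alpha^{-1}E_{kl}$. Then
\[
T=I+RS,\qquad TR=R,\qquad ST=S,\qquad T^{-T}=I-SR.
\]
Over the field $\BR(z)$, the determinants of $F-R$ and $I-SF$ are polynomials in $\alpha$ and in $\alpha^{-1}$, respectively, with nonzero constant terms. We can thus fix $\alpha$ so that $F-R$ and $I-SF$ are invertible. Then $F^{-1}-S=(I-SF)F^{-1}$ is an invertible element of $\cK$, and so is
\[
H:=(F^{-1}-S)^{-1}-R=(F-R+RSF)(I-SF)^{-1}=T(F-R)(I-SF)^{-1}.
\]
Consequently, $\cK$ contains
\[
H^{-1}+S=\big(I-SF+ST(F-R)\big)(F-R)^{-1}T^{-1}=T^{-T}(F-R)^{-1}T^{-1}.
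\]
Inverting this function and adding $TRT^T\in\cS_m$ gives $TFT^T\in\cK$.
\end{proof}

\begin{proof}[\bf Proof of sufficiency part of Theorem \ref{T:Gen}]
Assume \eqref{GenCon} and set $\cK=\cC(\cG)$. Then $\cS_m\subset\cK$. Consider the convex cone
\[
\cB=\{f\in\cP_1\colon fvv^T\in\cK\mbox{ for all }v\in\BR^m\}.
\]
If $f\in\cG_1$, then $fvv^T\in\cK$ for one unit vector $v$, and Lemma \ref{L:Congr} yields $f\in\cB$. For odd $m$ the cone $\cB$ is a cic, by Lemma \ref{L:Base}(i). So for either parity $\cB$ contains $\cA(\cG)=\cP_1$. It follows that $\cK$ contains all $F\in\cP_m$ with $r(F)\leq1$. In particular $\SP_m\subset\cK$, and by Theorem \ref{T:SP} the functions with $r(F)\geq2$ are in $\cK$ as well.
\end{proof}

We can now count generators.

\begin{theorem}\label{T:Number}
If $m\geq3$ is odd, then the minimal number of generators of the cic $\PRO_m$ is $\binom m2+2$. It is attained by
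\begin{equation}\label{Explicit}
E_{jk}\ \ (1\leq j<k\leq m),\qquad -\sum_{j<k}E_{jk},\qquad ze_1e_1^T.
\end{equation}
The minimal number for $\PR_m$ is $\binom m2+3$, attained by adding $e_1e_1^T$ to this list. For $m=1$ the minimal numbers are $1$ and $2$, respectively. If $m$ is even, then every generating set of $\PRO_m$ or $\PR_m$ has cardinality $2^{\aleph_0}$.
\end{theorem}

\begin{proof}[\bf Proof]
We first note that $\PR_1$ is not generated by a single function. Indeed, the odd functions in $\PR_1$ form a proper subcic. So do the functions that are not odd, together with $0$, because $f+f^\sim\geq0$ on $i\BR$ for every $f\in\PR_1$. With \eqref{Scalar} this settles the case $m=1$.

Let $m\geq3$ be odd. The listed sets satisfy \eqref{GenCon}, so they generate. Conversely, let $\cC(\cG)=\cP_m$. No element of $\cS_m$ is invertible, so by \eqref{GenCon} the set $\cG_0$ generates $\cS_m$ as a convex cone. It must then span $\cS_m$ and be linearly dependent, so it has at least $\binom m2+1$ elements. Also by \eqref{GenCon}, $\cG$ contains at least one function with $r(F)=1$, and at least two if $\cP_m=\PR_m$.

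Let $m$ be even and $\cC(\cG)=\cP_m$. By \eqref{GenCon}, for every $\om>0$ the function $z/(z^2+\om^2)$ is a linear combination of traces of elements of $\cG$. Hence every point $i\om$ is a pole of some element of $\cG$. Each element has finitely many poles, so $\cG$ has cardinality at least $2^{\aleph_0}$, which is the cardinality of $\cP_m$.
\end{proof}

\begin{remark}
In the lossless case the second condition in \eqref{GenCon} is easy to check. By Foster's theorem, $\PRO_1$ consists of the nonnegative linear combinations of the linearly independent functions $z$ and $z/(z^2+\om^2)$, $\om\geq0$. So for even $m$ the condition says that $\cG_1$ contains a positive multiple of each of these functions. Since poles do not cancel in sums, the functions in $\PRO_1$ of degree other than one form a cic. So for odd $m$ the condition says that $\cG_1$ contains a positive multiple of $z$ or of $1/z$.
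\end{remark}

\section{Generators of dense subcones}\label{S:Dense}

We now give $\PR_m$ the topology of locally uniform convergence on $\BC_+$. All closures are taken in $\PR_m$. A sequence in $\PR_m$ that is bounded at one point of $\BC_+$ is locally bounded. Hence, by Vitali's theorem, if a sequence in $\PR_m$ converges to a rational function $F$ at all but finitely many points of $\BC_+$, then $F\in\PR_m$ and the convergence is locally uniform. We use this without further mention. It shows, in particular, that the closure of a cic is a cic.

\begin{theorem}\label{T:Dense}
The minimal cardinality of a set $\cG\subset\PRO_m$ for which $\cC(\cG)$ is dense in $\PRO_m$ is $1$ if $m=1$, $\aleph_0$ if $m=2$, and $2$ if $m\geq3$. For $m\geq3$ one can take the two functions
\begin{equation}\label{TwoGen}
\La=\sum_{j=1}^{m-1}E_{j,j+1}\ands G(z)=\diag\left(\begin{bmatrix}z&z+1\\z-1&z\end{bmatrix},0_{m-2}\right),
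\end{equation}
and the cic they generate is even dense in $\PR_m$.
\end{theorem}

The proof relies on some operations that become available in a closed cic. Part (ii) of the next lemma is modeled on the description of shorted operators as limits of parallel sums \cite{AT75}. The product in part (iii) reflects the familiar relation between inversion and Jordan structures, cf.\ \cite{BES20}.

\begin{lemma}\label{L:Closed}
Let $\cL\subset\PR_m$ be a closed cic that contains an invertible function.
\begin{itemize}
\item[(i)] If $F,H\in\cL$ and $I+HF$ is invertible, then $F(I+HF)^{-1}\in\cL$.
\item[(ii)] Let $V\in\BR^{m\times k}$ with $V^TV=I_k$, and let $F=VF_0V^T$ and $H$ be in $\cL$, with $F_0$ and $V^THV$ invertible. Then $V(V^THV)^{-1}V^T\in\cL$. In particular, taking $H=F$, we have $VF_0^{-1}V^T\in\cL$.
\item[(iii)] The set $\cL_0=\cL\cap\cS_m$ is a linear space, and $R_1SR_2+R_2SR_1\in\cL_0$ for all $R_1,R_2,S\in\cL_0$.
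\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
Let $X\in\cL$ be invertible and set $F_\ep=F+\ep X$. The determinants of $F_\ep$ and $I+HF_\ep$ are nonzero polynomials in $\ep$ over $\BR(z)$. So for small $\ep>0$ we have $F_\ep(I+HF_\ep)^{-1}=(F_\ep^{-1}+H)^{-1}\in\cL$, and (i) follows by letting $\ep\to0$.

In the setting of (ii), $\det(I+tHF)=\det(I+tV^THVF_0)$ is not identically zero for large $t$. By (i), $\cL$ then contains
\[
tF(I+tHF)^{-1}=V(t^{-1}F_0^{-1}+V^THV)^{-1}V^T.
\]
Letting $t\to\infty$ gives (ii).

For (iii), let $R\in\cL_0$ and write $-R^2=\sum_j\om_j^2P_j$, with distinct $\om_j>0$ and spectral projections $P_j$. By (i), for $t>0$ different from the numbers $\om_j^{-2}$,
\[
R(I+tR^2)^{-1}=\sum_j(1-t\om_j^2)^{-1}RP_j\in\cL.
\]
Multiplying by $t\om_k^2-1$ and letting $t$ decrease to $\om_k^{-2}$ gives $-RP_k\in\cL$. Summation over $k$ yields $-R\in\cL$, so $\cL_0$ is a linear space. If also $S\in\cL_0$, then
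\[
-RSR=\lim_{t\downarrow0}t^{-1}\big(R(I+tSR)^{-1}-R\big)\in\cL.
\]
Hence $RSR\in\cL_0$, and the last claim follows by polarization in $R$.
\end{proof}

\begin{lemma}\label{L:Full}
Let $\cL$ be a closed cic with $\cS_m\subset\cL\subset\PR_m$, and let $f(z)=z$ or $f(z)=1/z$. If $fvv^T\in\cL$ for all $v\in\BR^m$, then $\cL=\PR_m$. In particular, $\PRO_m$ is dense in $\PR_m$.
\end{lemma}

\begin{proof}[\bf Proof]
The cic $\cL$ contains the invertible function $fI$. By Lemma \ref{L:Closed}(ii), for each unit vector $v$ the set $\{g\in\PR_1\colon gvv^T\in\cL\}$ is a closed cic. It contains $f$, hence $\PRO_1$. It also contains $1$, since with $s=(1-z)/(1+z)$ the functions $(1-s^n)/(1+s^n)$ are in $\PRO_1$ and converge to $1$. By \eqref{Scalar} this set is $\PR_1$. Thus $\cL$ contains all $F\in\PR_m$ with $r(F)\leq1$, and the remaining functions by Theorem \ref{T:SP}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Dense}]
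The case $m=1$ follows from \eqref{Scalar}.

Let $m=2$. The function $J$, with inverse $-J$, and the functions $zvv^T$ with $v\in\mathbb{Q}^2$ generate a dense cic, by Lemma \ref{L:Full}. Now let $\cG\subset\PRO_2$ be finite, and let $\Gamma$ be the convex cone generated by the matrices $\re F(1)$ and $J(\re F(1))J^T$, $F\in\cG$. Then $\Gamma$ is polyhedral, hence closed, and $J\Gamma J^T=\Gamma$. An invertible $K\in\BR^{2\times2}$ with $\re K\geq0$ satisfies $\det K>0$ and $K^{-1}=JK^TJ^T/\det K$. Therefore
\[
\{F\in\PR_2\colon\re F(1)\in\Gamma\}
\]
is a closed cic containing $\cG$. The cone of real positive semidefinite $2\times2$ matrices is not polyhedral, so this cic omits $zvv^T$ for some $v$. Hence $\cC(\cG)$ is not dense in $\PRO_2$.

Let $m\geq3$. The elements of a cic with one generator commute, and so do their limits. Since $ze_1e_1^T$ and $E_{12}$ do not commute, at least two generators are needed. Let $\cL$ be the closure of the cic generated by the functions \eqref{TwoGen}. It remains to prove that $\cL=\PR_m$.

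Note that $G=E_{12}+zuu^T$ with $u=e_1+e_2$. If $x\in\BR^m$ and $(\La+G(1))x=0$, then multiplication by $x^T$ gives $x_1+x_2=0$, and hence $(\La+E_{12})x=0$. The first row gives $x_2=0$, so that $x_1=0$, and the following rows give $x_3=\cdots=x_m=0$. Thus $\La+G$ is invertible, and Lemma \ref{L:Closed} applies to $\cL$. We claim that $\cL_0=\cS_m$.

Apply Lemma \ref{L:Closed}(ii) with $V=[e_1\ e_2]$, $F=G$ and $H=\La$. Here $\det F_0=1$ and $V^T\La V=J$, so that $-E_{12}=VJ^{-1}V^T\in\cL$. It follows that $E_{12}\in\cL_0$ and $zuu^T\in\cL$. Next, for $E=E_{j,j+1}$ we have
\[
-(E^2\La+\La E^2)=E_{j-1,j}+2E_{j,j+1}+E_{j+1,j+2},
\]
where terms with an index outside $\{1,\ldots,m\}$ are omitted. By Lemma \ref{L:Closed}(iii) and induction, $E_{j,j+1}\in\cL_0$ for $j=1,\ldots,m-1$. For $t>0$ the function $tzuu^T+E_{23}\in\cL$ vanishes outside its leading $3\times3$ block, and the inverse of this block is
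\[
\begin{bmatrix}tz&tz&0\\tz&tz&1\\0&-1&0\end{bmatrix}^{-1}=\begin{bmatrix}(tz)^{-1}&0&1\\0&0&-1\\-1&1&0\end{bmatrix}.
\]
Using Lemma \ref{L:Closed}(ii) and letting $t\to\infty$, we obtain $E_{13}-E_{23}\in\cL_0$. So for $k=3$ the space $\cL_0$ contains all $E_{jl}$ with $j,l\leq k$. Assume this holds for some $k$ with $3\leq k<m$. Given $j<k$, choose $l<k$ with $l\neq j$. Then
\[
E_{j,k+1}=E_{jl}E_{lk}E_{k,k+1}+E_{k,k+1}E_{lk}E_{jl}\in\cL_0.
\]
Hence the statement holds for $k+1$, and the claim follows.

We now know that $\cS_m\subset\cL$ and $zuu^T\in\cL$. Lemma \ref{L:Congr} gives $zvv^T\in\cL$ for all $v\in\BR^m$, and Lemma \ref{L:Full} gives $\cL=\PR_m$.
\end{proof}

Even when all of $\cS_m$ is available, a finite set has to contain a rather special function in order to generate a dense cic. To make this precise, consider for $F\in\PR_m$ the Pick matrix
\[
\Pi_F=\left[\frac{F(j)^T+F(k)}{j+k}\right]_{j,k=1}^2\in\BR^{2m\times2m}.
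\]
It is positive semidefinite by Pick's theorem. By Lemma \ref{L:Basic}(i) its kernel contains $\cN(F)\oplus\cN(F)$, so that $\rank\Pi_F\leq2r(F)$. It depends linearly on $F$, it vanishes for $F\in\cS_m$, and for invertible $F$ we have
\begin{equation}\label{PickInv}
\Pi_{F^{-1}}=W^{-T}\Pi_FW^{-1},\quad\mbox{where } W=\diag(F(1),F(2)).
\end{equation}

\begin{theorem}\label{T:Pick}
Let $m\geq3$ and let $\cG\subset\PR_m$ be finite. Then $\cC(\cS_m\cup\cG)$ is dense in $\PR_m$ if and only if $\rank\Pi_F<2r(F)$ for some $F\in\cG$.
\end{theorem}

\begin{proof}[\bf Proof]
Suppose that $\rank\Pi_F=2r(F)$ for all $F\in\cG$. Write $\Delta_F$ for the block diagonal part of $\Pi_F$. For $F\in\cG$ we have $\kr\Pi_F=\cN(F)\oplus\cN(F)=\kr\Delta_F$. Since $\cG$ is finite, there is an $\ep>0$ such that $\Pi_F\geq\ep\Delta_F$ for all $F\in\cG$. By \eqref{PickInv}, the functions in $\PR_m$ that satisfy this inequality form a closed cic. It contains $\cS_m\cup\cG$, but not $zI$, for which $\Pi_{zI}$ is singular and $\Delta_{zI}=I$. Hence $\cC(\cS_m\cup\cG)$ is not dense.

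Conversely, let $F\in\cG$ with $\rank\Pi_F<2r(F)$, and let $\cL$ be the closure of $\cC(\cS_m\cup\cG)$. Choose a nonzero real vector $\sbm{x_1\\x_2}\in\kr\Pi_F$ with $x_1,x_2\perp\cN(F)$. Multiplying the two block rows of $\Pi_F\sbm{x_1\\x_2}=0$ by $x_1^T$ and $x_2^T$ gives
\begin{equation}\label{Null}
p:=x_1^TF(1)x_1=-\tfrac13x_1^T\big(F(1)^T+F(2)\big)x_2=\tfrac12x_2^TF(2)x_2,
\end{equation}
and $p>0$ by Lemma \ref{L:Basic}(i). We claim that there are $K\in\cL$ and $u\in\BR^m$ such that $f=u^TKu\in\PR_1$ is nonzero and $\Pi_f$ is singular.

If $x_1$ and $x_2$ are linearly dependent, take $K=F$ and $u=x_1$. Otherwise $r(F)\geq2$ and $x:=x_1+x_2\notin\cN(F)$. Set $y=F(1)x_1+F(2)x_2$. By \eqref{Null} we have $x^Ty=p+2p-3p=0$. Thus $X_0=(xy^T-yx^T)/(x^Tx)\in\cS_m$ satisfies $X_0x=-y$. By Lemma \ref{L:Basic}(iii) there is an $X\in\cS_m$ with $Xx=0$ such that $H=F+X_0+X$ is invertible. Then $\Pi_H=\Pi_F$ and $H(1)x_1+H(2)x_2=0$. Take $K=H^{-1}$ and $u=H(1)x_1$. By \eqref{PickInv}, the vector $\sbm{u\\-u}$ is in $\kr\Pi_K$ and $u^TK(1)u=p$. This proves the claim.

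The equation $\det\Pi_f=0$ says that $f(2)/f(1)$ equals $2$ or $\frac12$. By the equality case of the Schwarz--Pick lemma, $f(z)=pz$ or $f(z)=p/z$. For $v\in\BR^m$ the singular matrix $vu^T$ is a limit of matrices with positive determinant. Hence Lemma \ref{L:Congr} gives $fvv^T=(vu^T)K(vu^T)^T\in\cL$, and $\cL=\PR_m$ by Lemma \ref{L:Full}.
\end{proof}

\begin{remark}
By \cite[Theorem 3.1]{tHN20}, a proper $F\in\PRO_m$ has a realization $F(z)=D+B^T(zI-A)^{-1}B$ with real matrices, where $A$ and $D$ are skew-symmetric. Then $\Pi_F=\Omega^T\Omega$ with $\Omega=[(I-A)^{-1}B\ \ (2I-A)^{-1}B]$. The condition of Theorem \ref{T:Pick} therefore becomes
\[
\rank\begin{bmatrix}B&AB\end{bmatrix}<2\rank B.
\]
\end{remark}

The dependence on the parity of $m$ is already visible for a single resonant circuit.

\begin{example}
Consider the invertible function
\[
F(z)=\begin{bmatrix}\frac{z}{z^2+1}&1\\-1&0\end{bmatrix}\in\PRO_2.
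\]
We have $r(F)=1$, and $\tr F$ is not of the form \eqref{Elem}. By Theorem \ref{T:SP}, $F$ is not in $\SP_2$, even when resistors are admitted. On the other hand, for every $\ep>0$,
\[
F(z)+\ep z\,e_2e_2^T=J+\diag\big(z+z^{-1},(\ep z)^{-1}\big)^{-1}\in\SP_2.
\]
The obstruction also disappears when one short-circuited port is added. With $Z=ze_1e_1^T\in\PRO_3$, the function $\diag(F,0)$ is expressed in the generators \eqref{Explicit} by
\[
\diag(F,0)=E_{12}+E_{23}+\big(Z+2E_{23}+(Z+E_{23})^{-1}\big)^{-1}.
\]
It returns when a second such port is added: by Theorem \ref{T:SP}, the function $\diag(F,0_k)$ is in $\SP_{k+2}$ if and only if $k$ is odd.
\end{example}

\end{document}
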